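# FULL CAPACITY, NO BAD MINIMA: THE LOSS LANDSCAPE OF GATED LOOKUP TABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lookup table in a hard-attention Transformer of context length $T$ can shatter $\Omega(\Omega_\Lambda\log T)$ inputs, where $\Omega_\Lambda$ counts each entry once per remaining layer. We show that this rate, far above one label per parameter, is compatible with a loss that has no spurious local minima. Assume exact arithmetic, a large enough vocabulary, at least three entries per slice and token, and no slice in the last two layers. We construct a small frozen backbone and $\Omega(\Omega_\Lambda\log T)$ inputs such that, for *every* binary labelling, *every* local minimum over tables with entries in $[-1,1]$ reproduces the labels exactly. One construction serves the square, hinge and logistic losses. With blocks of $2k+3$ entries, all non-empty sublevel sets are also $k$-connected, and the rate changes by a constant depending on $k$. The number $2k+3$ is optimal. A continuous model with $W\le 2k+2$ parameters that interpolates all labellings with $k$-connected square-loss sublevel sets handles at most $(W+2)^2$ inputs, and at most $3W+4$ if its logits lie in $[-1,1]$. The construction also gives such landscapes on any $N$ separated points of $\mathbb R^d$, using partly frozen ReLU networks with $\tilde O(d+\sqrt N)$ weights. We do not prove convergence of plain SGD.

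## 1 INTRODUCTION

Capacity beyond the parameter count is usually obtained by storing labels in digits. Bartlett et al. (2019) do this for ReLU networks and Yang et al. (2026) for hard-attention Transformers. Anonymous (2026) does it for *gated lookup injection* (GLI), a model of per-layer embedding tables, and shatters $\Omega(\Omega_\Lambda\log T)$ inputs with all label information held in the table.

That witness separates a fixed decoder from a table of free numbers, so the training loss becomes a function of the table alone. The same paper trains tables under a frozen random backbone and observes a memorisation threshold growing roughly like the square root of the depth-weighted budget. It leaves open whether training can reach the ceiling. One might suspect a structural obstacle. Changing a leading digit continuously disturbs all later digits, so a model that packs many labels into one number seems bound to have bad local minima.

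**The landscape of a witness.** We ask how well behaved the loss of such a witness can be, for all labellings at once. Bad minima turn out to be avoidable. The obstruction is topological and appears at half the parameter dimension.

Table 1: Number $N$ of inputs on which a continuous $W$-parameter model can interpolate all binary labellings with $k$-connected square-loss sublevel sets.

| Parameters | Logits in $[-1,1]$ | Arbitrary logits | Source |
|---|---|---|---|
| $W\le 2k+2$ | $N\le 3W+4$ | $N\le (W+2)^2$ | Theorem 2 |
| $W\ge 2k+3$ | unbounded | unbounded | Corollary 8 |

We make three contributions.

- **A lookup-only witness without spurious minima.** Theorem 4 attains the rate $\Omega_\Lambda\log T$ on a designed input set, with a designed frozen backbone and table entries in a box. Every local minimum interpolates the labels. Sublevel sets are $k$-connected for any fixed $k$, provided the slice width is at least $2k+3$.
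- **A matching obstruction.** Theorem 2 shows that $2k+2$ parameters do not suffice for this connectivity. In particular, a model with continuous logits in $[-1,1]$ that interpolates with contractible hinge-loss sublevel sets has $N\le 2W+3$, whatever its depth.
- **Memorisation and local search.** The near-optimal memorisation size of Vardi et al. (2022) is achievable with the same landscape on every separated dataset (Corollary 7). Descent with greedy random perturbations of any positive radius succeeds almost surely, with no bound on its running time (Corollary 9).

## 2 SETUP

### 2.1 Gated lookup injection

We use the model of Anonymous (2026). An input is a sequence $x_0,\dots,x_{T-1}$ of tokens in $[K]$. It is embedded as $H_i^{(0)}=\mathsf{TE}(x_i)+\mathsf{PE}(i)$, where both maps are fixed and not counted as parameters, and $\mathsf{TE}$ is injective.

There are $L$ residual blocks. Each applies causal multi-head attention and then a position-wise ReLU network (FFN) of bounded depth. Queries, keys and values are affine in the hidden state, and a head returns the mean of the values at its highest-scoring positions. After each block $\ell\in\Lambda\subseteq[L]$ comes the injection

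$$h_i\leftarrow h_i+P^{(\ell)}_{\rm out}\big(\mathrm{ReLU}(P^{(\ell)}_{\rm in}h_i)\odot E^{(\ell)}[x_i]\big),\qquad E^{(\ell)}\in\mathbb R^{K\times p}.\tag{1}$$

The general model also allows a fixed scale and an added projection of $H^{(0)}_i$, which we set to $1$ and $0$. The *logit* is a linear function of the final state at the last position. Arithmetic is exact.

The table has $W=K|\Lambda|p$ entries and depth-weighted size

$$\Omega_\Lambda=Kp\sum_{\ell\in\Lambda}(L-\ell+1).$$

The budget $\Phi$ is the corresponding sum over all weights, with a weight first used in layer $\ell$ counted $L-\ell+1$ times. As in the original witness, only weight slots in use are counted. Theorem 6 of Anonymous (2026) states that

$$\mathrm{VCdim}=O(\Phi\log(TL\Phi)).\tag{2}$$

### 2.2 Benign logit maps

Write $I=[-1,1]$. Fixing $N$ inputs and freezing everything except the trainable parameters gives a *logit map* $\theta\mapsto F(\theta)\in\mathbb R^N$.

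A *monotone loss* for a labelling $y\in\{\pm1\}^N$ is a continuous function $J:I^N\to\mathbb R$ that is strictly decreasing in each margin $y_nu_n$. The square, hinge, logistic and exponential losses qualify, with any positive sample weights.

A non-empty space is *$k$-connected* if every continuous map into it from a sphere of dimension at most $k$ extends over the ball. Thus $0$-connected means path-connected, and $1$-connected means simply connected.

**Definition 1 (Benign).** A continuous map $F:I^W\to I^N$ is *$k$-benign* if the following hold for every labelling $y$ and every monotone loss $J$ for $y$.

1. From every $\theta$ there is a path in $I^W$ to a point with $F=y$ along which no margin decreases.
2. Every local minimiser of $J\circ F$ on $I^W$, strict or not, satisfies $F=y$.
3. Every non-empty sublevel set $\{J\circ F\le r\}$ is $k$-connected.

The first property implies that the inputs are shattered.

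A *subcomplex* of $I^N$ is a union of closed faces. The skeleton $\mathrm{sk}_jI^N$ is the set of points with at most $j$ coordinates in $(-1,1)$. We abbreviate piecewise linear to PL.

## 3 UPPER BOUND

The obstruction uses only continuity, so it applies to any architecture.

**Theorem 2 (Connectivity limits capacity).** *Let $1\le W\le 2k+2$ and $\Theta\subseteq\mathbb R^W$. Let $F:\Theta\to\mathbb R^N$ be continuous and put $\mathcal L_y=\sum_n\varphi(y_nF_n)$. Suppose that $\{\mathcal L_y\le r\}$ is non-empty and $k$-connected for every $y\in\{\pm1\}^N$ and every $r\ge0$.*

*(a) Suppose $F$ takes values in $I^N$, and $\varphi$ is continuous and strictly decreasing on $I$ with $\varphi(1)=0$. Put $\alpha=\varphi(-1)$ and $\beta=\min_{t\in I}(\varphi(t)+\varphi(-t))$. Then*

$$N\le W+2+(W+1)\,\alpha/\beta .$$

*This is $2W+3$ for the hinge loss and $3W+4$ for the square loss.*

*(b) For the square loss $\varphi(t)=(1-t)^2$ and arbitrary real logits, $N\le(W+2)^2$.*

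*Proof sketch.* Connectivity lets us map the $\lceil W/2\rceil$-skeleton of the label cube into $\Theta$, sending each face to parameters that nearly fit one of its vertices. A metric version of the van Kampen–Flores theorem then gives two almost antipodal faces whose images meet. One parameter vector nearly fits two almost opposite labellings, which bounds $N$. Appendix A has the details. □

**Remark 3 (Unbounded logits).** For the hinge loss, boundedness cannot be dropped. Take one parameter $x\in\mathbb R$, and set $u_N=x$, $u_{j-1}=|u_j|-3^j$ and $F_j=2^ju_j$. The recursion $u_0=0$, $u_j=y_j(3^j+u_{j-1})$ defines a point $x^*$ of zero loss.

At a point $x$ of positive loss, let $j$ be the largest index with $y_jF_j(x)<1$. By downward induction, $u_N,\dots,u_j$ are affine between $x$ and $x^*$. Moving towards $x^*$ therefore keeps the terms above $j$ at zero and lowers term $j$ at rate $2^j$. The other terms grow at total rate less than $2^j$. The same induction shows that the zero set is an interval. Hence all sublevel sets are intervals, for every $N$.

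## 4 LOWER BOUND

With one more parameter than Theorem 2 covers, the number of labels becomes unbounded. They can moreover be decoded at a rate of order $\log T$ per layer.

**Theorem 4 (Benign lookup witness).** *For every $k\ge0$ there are $c,C>0$ with the following property. Let*

$$T\ge C,\qquad p\ge2k+3,\qquad \emptyset\ne\Lambda\subseteq[L-2],\qquad K\ge C(p+L^2\log^2T).$$

*There are a GLI architecture of depth $L$, frozen values for all its weights outside the table, and*

$$N\ge c\,\Omega_\Lambda\log T$$

*inputs whose logit map, on tables with entries in $[-1,1]$, is $k$-benign. At most $C(pL+L^2\log^2T)$ frozen weights are non-zero, and $\Phi\le C\Omega_\Lambda$.*

**The construction.** Put $q=2k+3$ and cut each row of each slice into blocks of $q$ entries. The proof, in Appendix B, has three ingredients.

First, suppose the attainable logit vectors form a subcomplex of $I^N$ that contains every edge. An undecided logit can then be moved towards its label with all others fixed. If all logits are decided, a wrong one can be corrected along an edge. When the logit map is a homeomorphism onto the subcomplex, these moves lift to the table. If the subcomplex contains all faces of dimension $k+1$, sublevel sets are $k$-connected (Lemma 10).

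Second, for every $n\ge q$ the cube $I^n$ has a subcomplex that contains its $(k+1)$-skeleton and is a ball of dimension only $q$. We parametrise all these balls by iterating one fixed PL map $h=(\psi,\gamma):I^q\to I^q\times I$. The logits of a block $\theta$ are

$$G_{q+B}(\theta)=\big(\psi^B(\theta),\ \gamma(\psi^{B-1}(\theta)),\ \dots,\ \gamma(\psi(\theta)),\ \gamma(\theta)\big)\in I^{q+B}.\tag{3}$$

The map $\psi$ replaces the digit shift of the original witness, and $\gamma$ replaces reading a digit (Lemmas 11 and 12).

Third, two attention layers perform $\Omega_k(\log T)$ iterations of $h$ exactly, including where attention scores tie (Lemma 13).

**Remark 5 (Why a box).** Bounded GLI logits cannot satisfy property 2 on all of $\mathbb R^W$. On a finite sample they are polynomial on each of finitely many semialgebraic pieces (Anonymous, 2026, Lemma 4). The set where a non-constant polynomial lies in $[-1,1]$ has density zero at infinity. So some piece has positive measure, hence interior, and only constant logits. Its interior points are local minima for every labelling.

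## 5 CONSEQUENCES

### 5.1 The ceiling is attained

**Corollary 6.** *In Theorem 4, suppose $\Omega_\Lambda\le T^{a}$ for a constant $a$. Then $N$ is within a factor depending only on $k$ and $a$ of the VC dimension of the architecture with all its used weights trainable.*

*Proof.* We have $L\le K\le\Omega_\Lambda$ and $\Phi=O_k(\Omega_\Lambda)$. The right side of (2) is therefore $O_{k,a}(\Omega_\Lambda\log T)$. □

In this regime, requiring a landscape without spurious minima cannot improve the upper bound (2) by more than a constant.

### 5.2 Arbitrary datasets

We use the following consequence of Vardi et al. (2022, Theorem 3.1). Take $N\ge2$ points in $\mathbb R^d$ with norms at most $R\ge1$ and pairwise distances at least $\delta\le1$. Any assignment of values in $[N]$ to these points is computed exactly by a ReLU network with $O(d+\sqrt N\log(NdR/\delta))$ weights.

**Corollary 7 (Benign memorisation).** *For such a dataset and every integer $1\le s\le N/(2k+3)$, there is a ReLU network with*

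$$O_k\big(d+s+N/s+\sqrt N\log(NdR/\delta)\big)$$

*weights whose logit map is $k$-benign. Its trainable parameters are $(2k+3)s$ biases, each confined to an interval of length $2$. The other weights depend on the inputs and not on the labels.*

*Proof.* Split the points into $s$ groups of sizes $n$ or $n+1$, where $n=\lfloor N/s\rfloor\ge q$. Give group $u$ a block $\theta_u\in I^q$. Match its points bijectively with the coordinates of $G_n$ or $G_{n+1}$, according to its size. Two memorising networks output a point's group $u$ and its index $\nu$ among these $2n+1$ coordinates.

For numbers $t_j\in I$ and an integer index $\nu$,

$$t_\nu=\sum_j\mathrm{ReLU}\big(t_j+1-2|\nu-j|\big)-1.\tag{4}$$

Use (4) to select $\theta_u$, so that each trainable number occurs in exactly one bias. The PL map $h$, preceded by clipping to $I^q$, is a ReLU network of size $O_k(1)$ (Arora et al., 2018). Iterate it to compute $G_n(\theta_u)$ and $G_{n+1}(\theta_u)$, accumulating the sum (4) for $\nu$ along the way. The logit map is a product of maps $G_n$ and $G_{n+1}$, so Lemmas 10 and 12 apply. □

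For large $N$, taking $s=\lfloor\sqrt N\rfloor$ matches the size in Vardi et al. (2022) up to logarithms. Taking $s=1$ and $k=0$ leaves three trainable parameters.

**Corollary 8 (Sharp threshold).** *Fix $k\ge0$ and $W\ge1$. Consider continuous maps $I^W\to\mathbb R^N$ that attain every binary labelling and whose non-empty square-loss sublevel sets are $k$-connected for every binary labelling. Such maps exist for arbitrarily large $N$ if and only if $W\ge2k+3$.*

*Proof.* Combine Theorem 2(b) with Corollary 7 for $s=1$, leaving surplus parameters unused. □

### 5.3 Local search

**Corollary 9.** *Let $F$ be $0$-benign, let $J$ be a monotone loss for $y$, and let $\eta>0$. From any initial point, repeatedly add an independent uniform vector from $[-\eta,\eta]^W$, clip to $I^W$, and keep the result if the loss decreases. Any measurable updates within $I^W$ that do not increase the loss may be interleaved. Then $F(\theta_t)\to y$ almost surely.*

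*Proof.* The expected decrease from one proposal is continuous in $\theta$. By property 2 it is positive wherever $F(\theta)\ne y$. It is therefore bounded below by a positive constant on the compact set $\{J\circ F\ge J(y)+\varepsilon\}$. The total decrease is bounded, so the expected number of proposals made from this set is finite. Thus the loss tends to $J(y)$, and $y$ is the unique minimiser of $J$ on the compact cube. □

## 6 RELATED WORK

**Capacity by digit extraction.** The witnesses of Bartlett et al. (2019), Vardi et al. (2022), Yang et al. (2026) and Anonymous (2026) set their weights directly from the labels and make no landscape claim. Vardi et al. ask whether standard training can memorise with far fewer parameters than samples. Corollaries 7 and 9 show that local minima need not stand in the way. We take the lookup-only design from Anonymous (2026), and nearest-neighbour retrieval by a quadratic score from Yang et al.

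**Loss landscapes.** Guarantees for arbitrary labels typically assume a layer at least as wide as the sample (Venturi et al., 2019; Nguyen, 2021). Spurious minima occur in many standard networks (Yun et al., 2019; Ding et al., 2019). Liang et al. (2018) and Kawaguchi & Kaelbling (2020) remove bad minima without a width assumption, by adding a unit and a regulariser. Descent paths can then escape to infinity. Our domain is compact and our loss is unmodified. Abbe et al. (2021) design networks on which SGD simulates arbitrary learning algorithms, using more parameters than samples. We know of no earlier network with the guarantees of Definition 1 and $N/W\to\infty$.

**Neighborly and tight complexes.** Low-dimensional spheres containing a skeleton of a high-dimensional cube are due to Babson et al. (1997), and polytopal ones to Joswig & Ziegler (2000). Lemma 11 is a version of their inductive idea, and the existence of such complexes is not new. The link between containing a skeleton and having connected intersections with half-spaces belongs to the theory of tight polyhedra (Banchoff, 1965; Kühnel, 1995). Lemma 10 adapts it to monotone losses. The distance-to-skeleton coordinate in Appendix A is the constraint method of Blagojević et al. (2014). We add the parametrisation by one iterated map, its evaluation at the VC rate, and the quantitative obstruction.

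## 7 CONCLUSION AND LIMITATIONS

The depth-weighted capacity of a lookup table can be realised with no spurious local minima, and with sublevel sets of any fixed connectivity. For interpolating models with continuous logits in $[-1,1]$, connectivity cannot be raised to half the parameter dimension without losing the depth factor.

The backbone and positional encodings are designed, and the constants depend on $k$. As in the original witness, precision must grow with the number of labels per entry. The loss is not smooth and may have non-minimal stationary points, so we do not claim that unperturbed gradient descent succeeds. Corollary 9 gives no rate. Property 2 concerns the whole input set, since deleting samples can create plateaus. The square-root behaviour observed with random backbones remains unexplained.

## A PROOF OF THE UPPER BOUND

*Proof of Theorem 2.* Put $m=\lceil W/2\rceil\le k+1$ and $n=2m+1\le W+2$. We may assume $N>n$. Write $S(y,r)=\{\mathcal L_y\le r\}$. Set $r_i=i\alpha$ in case (a) and $r_i=4i^2$ in case (b).

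Changing one label changes $\mathcal L_y$ by at most $\alpha$ in case (a). In case (b) it changes $\sqrt{\mathcal L_y}=\|F-y\|_2$ by at most $2$. Hence, if $y$ and $y'$ differ in at most one coordinate,

$$S(y',r_{i-1})\subseteq S(y,r_i).\tag{5}$$

*Mapping the skeleton.* For a face $\sigma$ of $I^N$, let $v_\sigma$ be its coordinatewise smallest vertex. We construct a continuous $f:\mathrm{sk}_mI^N\to\Theta$ with

$$f(\sigma)\subseteq S(v_\sigma,r_{\dim\sigma}).\tag{6}$$

Send each vertex $v$ to a point of $S(v,0)$. Let $\sigma$ have dimension $i$, with $1\le i\le m$, and suppose $f$ is defined on its boundary. For each facet $\tau$ of $\sigma$, the vertices $v_\tau$ and $v_\sigma$ differ in at most one coordinate. By (5), $f(\partial\sigma)\subseteq S(v_\sigma,r_i)$. This set is $k$-connected and $i-1\le k$, so $f$ extends over $\sigma$ within it.

Extend $f$ to a continuous map $I^N\to\mathbb R^W$ by Tietze's theorem, and put

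$$\Psi(u)=\big(f(u),\ \mathrm{dist}(u,\mathrm{sk}_mI^N)\big)\in\mathbb R^{W+1}\subseteq\mathbb R^n .$$

*Finding a coincidence.* The complex $\mathrm{sk}_nI^N$ is centrally symmetric. It is $(n-1)$-connected, being the $n$-skeleton of a contractible complex. So there is a continuous odd map from the $n$-sphere into it: extend over one hemisphere in each dimension, and over the other by oddness.

Define $\rho:I^N\to I^N$ by $\rho(u)_j=2\max(u_j,0)-1$. The map $u\mapsto\Psi(\rho(u))-\Psi(\rho(-u))$ is odd. By the Borsuk–Ulam theorem, it vanishes at some $u\in\mathrm{sk}_nI^N$.

Coordinate $j$ of $\rho(u)$ lies in $(-1,1)$ exactly when $0<u_j<1$. For $\rho(-u)$ the condition is $-1<u_j<0$. The two points therefore have at most $n=2m+1$ such coordinates in total, and one of them lies in $\mathrm{sk}_mI^N$. Their distances to this skeleton agree, so both lie in it.

*Counting labels.* Let $\sigma$ and $\sigma'$ be the smallest faces containing $\rho(u)$ and $\rho(-u)$. In each of the at least $N-n$ coordinates where $u_j=\pm1$, the vertices $v_\sigma$ and $v_{\sigma'}$ are opposite. By (6), the point $f(\rho(u))=f(\rho(-u))$ belongs to both $S(v_\sigma,r_m)$ and $S(v_{\sigma'},r_m)$.

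In case (a), adding the two losses gives $\beta(N-n)\le2m\alpha$. In case (b), the triangle inequality gives $2\sqrt{N-n}\le4m$. Since $2m\le W+1$, both bounds follow. □

## B PROOF OF THE LOWER BOUND

Throughout, $q=2k+3$, and implied constants depend only on $k$.

### B.1 Subcomplexes give benign landscapes

**Lemma 10.** *Let $X\subseteq I^N$ be a subcomplex containing $\mathrm{sk}_{k+1}I^N$. Suppose $F:I^W\to I^N$ ignores some coordinates and maps the cube of the remaining ones homeomorphically onto $X$. Then $F$ is $k$-benign. A product of maps satisfying these hypotheses also satisfies them.*

*Proof.* The last statement holds because a face of dimension at most $k+1$ in a product of cubes is a product of such faces.

The ignored coordinates contribute only a convex factor, so it suffices to prove the three properties for $J$ on $X$. After reflecting coordinates, assume $y=\mathbf 1$.

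*Paths and local minima.* Let $u\in X$ with $u\ne\mathbf 1$. If some coordinate lies in $(-1,1)$, raise it to $1$. This stays in the smallest face containing $u$, which lies in $X$. Otherwise $u$ is a vertex, and we raise a coordinate from $-1$ to $1$ along an edge. In both cases $J$ strictly decreases from the start of the move, and no other coordinate changes. At most $N$ moves reach $\mathbf 1$. This proves properties 1 and 2.

*Pushing a sublevel set into a subcomplex.* Let $S=\{u\in X:J(u)\le r\}$ be non-empty, and let $X_r$ be the union of the faces contained in $S$. For $\lambda\ge1$ define

$$\pi_\lambda(u)_j=\min\{1,\,-1+\lambda(1+u_j)\}.$$

This map preserves every closed face and lowers no coordinate. It therefore maps $S$ into $S$, and varying $\lambda$ gives a homotopy within $S$ to the identity $\pi_1$.

For a vertex $v$, let $v^\lambda$ be obtained by replacing each $-1$ by $-1+2/\lambda$. There are finitely many vertices, so we can fix $\lambda$ such that $J(v)>r$ implies $J(v^\lambda)>r$.

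Take $u\in S$. Let $\sigma\subseteq X$ be the smallest face containing $\pi_\lambda(u)$, and let $v$ be its smallest vertex. If $v_j=-1$, then $\pi_\lambda(u)_j<1$, so $u_j<-1+2/\lambda$. Hence $u\le v^\lambda$ coordinatewise, and $J(v^\lambda)\le r$. It follows that $J(v)\le r$, and so $\sigma\subseteq S$. Thus $\pi_\lambda(S)\subseteq X_r$.

*Contracting spheres.* A map into $S$ from a sphere of dimension at most $k$ is now homotopic in $S$ to a map into $X_r$. By cellular approximation, it is homotopic in $X_r$ to a map into $X_r\cap\mathrm{sk}_kI^N$.

Raise the first coordinate linearly to $1$, then the second, and so on. At every moment each point has at most $k+1$ coordinates in $(-1,1)$, so it stays in $X$. The loss never increases, so it stays in $S$. The homotopy ends at the constant map $\mathbf 1$, which proves property 3. □

### B.2 Balls containing a skeleton

We use two standard facts about PL balls (Rourke & Sanderson, 1972, Chapters 1 and 3).

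- If two $i$-balls meet exactly in an $(i-1)$-ball lying in both boundaries, their union is an $i$-ball.
- A PL homeomorphism between the boundaries of two $i$-balls extends to a PL homeomorphism between the balls.

Define subcomplexes $U_i^n$ for $0\le i\le n$, and $V_i^n$ for $0\le i<n$, of the cube $I^n$. Set $U_n^n=I^n$, $U_0^1=\{1\}$ and $V_0^1=\{-1\}$. For $n\ge1$ set

$$U_0^{n+1}=U_0^n\times\{1\},\qquad V_0^{n+1}=U_0^n\times\{-1\},\tag{7}$$

$$U_i^{n+1}=(U_i^n\times\{\pm1\})\cup(V_{i-1}^n\times I),\qquad V_i^{n+1}=U_{i-1}^n\times I\qquad(1\le i\le n).\tag{8}$$

For example, $U_1^n$ is a Gray-code path through all the vertices. Write $Z_i^n=U_i^n\cup V_i^n$ for $0\le i<n$, and $Z_{-1}^n=\emptyset$.

**Lemma 11.**

*(a) The sets $U_i^n$ and $V_i^n$ are PL $i$-balls with boundary $Z_{i-1}^n$. For $i<n$ their intersection is $Z_{i-1}^n$.*

*(b) If $n\ge2j+1$, then $U^n_{2j+1}\supseteq\mathrm{sk}_jI^n$.*

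*Proof.* (a) The case $n=1$ is immediate. Assume the statement for $n$. Omit that superscript, and use a prime for $n+1$. By (7) and (8), for $0\le i\le n$,

$$Z_i'=(U_i\times\{\pm1\})\cup(Z_{i-1}\times I)=\partial(U_i\times I).$$

So $V_i'$ for $1\le i\le n$, and also $U'_{n+1}=U_n\times I$, are balls with the stated boundaries. The sets $U_0'$ and $V_0'$ are distinct points.

For $1\le i\le n$, the set $U_i'$ consists of the ball $V_{i-1}\times I$ and the two disjoint balls $U_i\times\{\pm1\}$. They are glued along $V_{i-1}\times\{\pm1\}$, which lie in the respective boundaries. Hence $U_i'$ is a ball. Its boundary is the union of the three boundaries with the relative interiors of the two gluing balls removed, namely

$$(U_{i-1}\times\{\pm1\})\cup(Z_{i-2}\times I)=Z'_{i-1}.$$

Finally, $U_{i-1}\subseteq U_i$ and $U_{i-1}\cap V_{i-1}=Z_{i-2}$. So (8) gives this same set for $U_i'\cap V_i'$.

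(b) The case $n=2j+1$ is trivial. For the inductive step, use

$$\mathrm{sk}_jI^{n+1}=(\mathrm{sk}_jI^n\times\{\pm1\})\cup(\mathrm{sk}_{j-1}I^n\times I).$$

The first part lies in $U^n_{2j+1}\times\{\pm1\}$. The second is empty if $j=0$. Otherwise $\mathrm{sk}_{j-1}I^n\subseteq U^n_{2j-1}\subseteq V^n_{2j}$, and (8) applies. □

### B.3 One map generates all the balls

**Lemma 12.** *There is a PL map $h=(\psi,\gamma):I^q\to I^q\times I$ with rational affine pieces such that, for every $n\ge q$, the map $G_n$ of (3) is a homeomorphism from $I^q$ onto $U_q^n$. In particular, its image is a subcomplex containing $\mathrm{sk}_{k+1}I^n$.*

*Proof.* We first construct a PL homeomorphism $h:U_q^q\to U_q^{q+1}$ with

$$h(U_i^q)=U_i^{q+1}\quad(i\le q),\qquad h(V_i^q)=V_i^{q+1}\quad(i<q).\tag{9}$$

This prescribes $h$ on the two points of $Z_0^q$. Suppose $h:Z^q_{i-1}\to Z^{q+1}_{i-1}$ is defined, with $i<q$. Extend it over $U_i^q$ and over $V_i^q$. By Lemma 11(a), the two balls meet exactly in their common boundary, in both source and target. The extensions therefore combine to a homeomorphism $Z_i^q\to Z_i^{q+1}$. In the last step, extend over $U_q^q$.

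To make the pieces rational, take triangulations of source and target that subdivide their cubical faces and make $h$ simplicial. Move each vertex of each triangulation to a nearby rational point in the same open cubical face. For small enough moves, every cubical face is still triangulated by the same abstract simplices. The new simplicial isomorphism has rational pieces. It satisfies (9) because all the sets there are unions of cubical faces.

Formula (3) says that $G_q$ is the identity and $G_{n+1}=(G_n\times\mathrm{id})\circ h$. So each $G_n$ is continuous and injective. Suppose $G_n$ carries each $U_i^q$ onto $U_i^n$ and each $V_i^q$ onto $V_i^n$. For $1\le i\le q$, equations (8) and (9) give

$$G_{n+1}(U_i^q)=(G_n\times\mathrm{id})\big((U_i^q\times\{\pm1\})\cup(V^q_{i-1}\times I)\big)=U_i^{n+1}.$$

The same calculation applies to $V_i^q$ and, using (7), to $i=0$. Thus $G_n(I^q)=U_q^n$ for all $n\ge q$, and compactness makes $G_n$ a homeomorphism onto its image. The final claim is Lemma 11(b) with $j=k+1$. □

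### B.4 Logarithmically many iterations in two layers

**Lemma 13.** *There is a constant $C_1$ such that the following holds whenever $b\ge1$ and $T\ge2^{C_1b}$. If the last position holds $\theta\in I^q$, then two layers with $O(b^2)$ weights and coordinates write $G_{q+b}(\theta)$ exactly into fresh coordinates at that position. Keys and values depend only on positional encodings, and the FFN uses one hidden layer.*

*Proof.* Let $h$ be affine on each of the closed $q$-simplices $\Delta_1,\dots,\Delta_M$ covering $I^q$. Let $\psi_j$ be the affine formula for $\psi$ on $\Delta_j$. Let $D$ be a common denominator of all coefficients of $h$.

*Affine pieces.* For a word $w\in[M]^b$, consider the conditions

$$\psi_{w_{i-1}}\circ\dots\circ\psi_{w_1}(\theta)\in\Delta_{w_i}\qquad(1\le i\le b).$$

They amount to $b(q+1)$ affine inequalities. The resulting polyhedra cover $I^q$. On the polyhedron of $w$, the map $G_{q+b}$ equals an affine map $A_w$. Its coefficients are $D^{-b}$ times integers of $O(b)$ bits.

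List all the affine functions occurring in these inequalities as $a_1,\dots,a_Q$, where $Q\le b(q+1)M^b$. Let $\mathcal S\subseteq\{-1,0,1\}^Q$ be the set of their sign vectors on $I^q$. An arrangement of $Q$ hyperplanes in $\mathbb R^q$ has $O(Q^q)$ faces. Hence $|\mathcal S|\le2^{C_1b}\le T$ for a suitable $C_1$.

Assign one position to each $s\in\mathcal S$. The sign vector of a point determines which polyhedra contain it, so we can fix a word $w(s)$ valid for all points with sign vector $s$. Unassigned positions receive score $-1$ in both heads below.

*First layer: identifying the sign vector.* Give position $s$ the score $\sum_js_ja_j(\theta)$. This is the inner product of $(\theta,1)$ with a positional key. Let $s^*$ be the sign vector of $\theta$. The maximum score is $\sum_j|a_j(\theta)|\ge0$, attained exactly on

$$\mathcal M(s^*)=\{s\in\mathcal S:\ s_j=s^*_j\text{ whenever }s^*_j\ne0\}.$$

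This set determines $s^*$, which is its unique member of smallest support. Choose scalar positional values so that distinct non-empty subsets of $\mathcal S$ have distinct means. This excludes only finitely many hyperplanes of choices. The head then outputs a number $\mu(s^*)$, where $\mu$ is injective on $\mathcal S$.

*Second layer: retrieving the formula.* Give position $s$ the score

$$2\mu(s^*)\mu(s)-\mu(s)^2=\mu(s^*)^2-(\mu(s)-\mu(s^*))^2.$$

The unique maximiser is $s^*$. Let the value at position $s$ consist of the binary digits of the positive and negative parts of the coefficients of $D^bA_{w(s)}$. There are $O(b^2)$ digits. They are retrieved exactly, since this head has no tie.

*Evaluating the formula.* For $e\in\{0,1\}$ and $t\in I$,

$$et=\mathrm{ReLU}(t+2e-1)-\mathrm{ReLU}(e).$$

Each coordinate of $A_{w(s^*)}(\theta)$ is a fixed linear combination of such products, where $e$ is a retrieved digit and $t$ is either $1$ or a coordinate of $\theta$. One hidden layer with $O(b^2)$ weights computes them all. □

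### B.5 Proof of Theorem 4

*Proof.* Put

$$b=\lfloor(\log_2T)/C_1\rfloor,\qquad m=\lfloor p/q\rfloor,\qquad n_\ell=q+b\lfloor(L-\ell)/2\rfloor\quad(\ell\in\Lambda).$$

Number the pairs $(\ell,j)$, with $\ell\in\Lambda$ and $j\in[n_\ell]$, by $\nu=1,\dots,n$, where $n=\sum_\ell n_\ell$. For large $C$, the hypotheses give $T\ge3$, $b\ge1$ and $K\ge\max(m,n)$.

*Inputs.* There is one input for each $(\tau,u,\nu)\in[K]\times[m]\times[n]$. It has token $u$ at position $0$, token $\nu$ at position $1$, token $\tau$ at the last position, and token $1$ elsewhere.

The embedding of a token $t$ contains the number $t$. It also contains the unit vector $e_t\in\mathbb R^m$ if $t\le m$, and the zero vector otherwise. Separate positional coordinates hold the indicators of positions $0$ and $1$, and the keys and values of Lemma 13. All other coordinates start at zero.

*Loading a block.* Two heads in layer 1 attend to positions $0$ and $1$. They copy $e_u$ and the number $\nu$ into fresh coordinates.

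Divide the first $mq$ columns of each slice into $m$ blocks. For $\ell\in\Lambda$, let $P_{\rm in}^{(\ell)}$ read the copy of $e_u$, so that the gate in (1) equals $1$ on block $u$ and $0$ on every other column. Let $P_{\rm out}^{(\ell)}$ sum the blocks into a fresh register of $q$ coordinates. At the last position this register receives exactly block $u$ of $E^{(\ell)}[\tau]$, which we call $\theta_{\tau,\ell,u}$.

*Decoding.* In the layers after $\ell$, apply Lemma 13 a total of $\lfloor(L-\ell)/2\rfloor$ times. The first application reads the register, and each later one reads the first $q$ outputs of the previous one. By (3), this produces all coordinates of $G_{n_\ell}(\theta_{\tau,\ell,u})$. Different slices use separate heads and coordinates.

A second hidden layer in the last FFN selects the coordinate numbered $\nu$, using (4). The first hidden layer supplies the terms $|\nu-j|$ and carries forward the outputs of earlier layers. The selected coordinate is the logit.

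Every head reads its keys and values from embedding coordinates, which are never overwritten. Table rows injected at other positions therefore have no effect on the logit.

*The landscape.* Up to the order of its coordinates, the logit map is

$$E\longmapsto\big(G_{n_\ell}(\theta_{\tau,\ell,u})\big)_{\tau\in[K],\ \ell\in\Lambda,\ u\in[m]}.$$

The blocks are disjoint, and the remaining columns are ignored. By Lemmas 10 and 12, this map is $k$-benign.

*Counting.* We have $m\ge p/(2q)$. Since $\ell\le L-2$, we also have $\lfloor(L-\ell)/2\rfloor\ge(L-\ell+1)/4$. Hence

$$N=Km\sum_{\ell\in\Lambda}n_\ell\ \ge\ \frac{b}{8q}\,\Omega_\Lambda\ \ge\ c\,\Omega_\Lambda\log T .$$

The two copying heads use $O(p)$ weights. Slice $\ell$ uses $O(p+(L-\ell)\log^2T)$ weights outside the table, all in layers $\ell$ or later. The total is $O(pL+L^2\log^2T)$.

By the assumption on $K$, the weights serving slice $\ell$ number $O(Kp)$, so they contribute $O(Kp(L-\ell+1))$ to $\Phi$. The copying heads contribute $O(pL)=O(Kp)$. Thus $\Phi=O(\Omega_\Lambda)$. □
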